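\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,theorem}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
{\theorembodyfont{\rmfamily}
\newtheorem{defin}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newtheorem{example}[theo]{Example}
}
\newenvironment{proof}{\textit{Proof.}}{\hfill$\square$}

\begin{document}

\title{Splitting, balanced contributions and egalitarian values for games with a priori unions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) study egalitarian values for games with a priori unions through the quotient game property and balanced contributions in the unions, and they relate the latter to the splitting property of Casajus (2009). We ask which values satisfy all three properties. On the class of all games, the equal division value with a priori unions is the only efficient one. This remains true when splitting is weakened to a sign condition: if the grand union breaks up, the members of a resulting two-player union are not affected in opposite directions. No additivity, continuity or nullifying player property is assumed. With splitting in its original form, we prove the same characterization on several restricted classes of games, and we show that equal surplus values appear when the quotient game property is modified or weakened.
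\end{abstract}

\section{Introduction}

A value for games with a priori unions has to say how payoffs react when the unions change. Two well-known properties address this question. Balanced contributions in the unions (V\'azquez-Brage et al., 1996) requires that two partners affect each other equally by leaving their union. V\'azquez-Brage et al.\ (1997) combine it with the quotient game property to single out the Owen value (Owen, 1977) among the extensions of the Shapley value. The splitting property (Casajus, 2009) requires that, when unions break up, two players who stay together gain or lose the same amount. Casajus uses it to characterize the $\chi$-value, under which each union distributes its own worth. Abe (2026) reviews the later work on splitting, which includes a relative version and characterizations of equal surplus rules.

Alonso-Meijide et al.\ (2020) introduce the equal division value with a priori unions, $ED^U$. Extending a result of van den Brink (2007), they characterize it among efficient values by additivity, two symmetry properties and the nullifying player property. Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) show that it is the only extension of the equal division value with the quotient game and balanced contributions properties, and they obtain parallel results for the equal surplus division value. In that characterization of $ED^U$, equal division in the games without unions is a hypothesis.

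The latter paper also describes balanced contributions in the unions as a special case of splitting. With the definition of Casajus, however, neither property implies the other, as we will see in Section 2. This raises the question that we study: which values satisfy both?

Our main result is that, on the class of all games, $ED^U$ is the only efficient value with the quotient game property, balanced contributions in the unions and a weak, ordinal form of splitting. The quotient game property is imposed for every numbering of the unions, so it includes anonymity in the games without unions. We use neither additivity nor continuity, and no property refers to null or nullifying players. Equal division thus becomes a conclusion. Equivalently, whenever any other efficient value is extended by means of the quotient game and balanced contributions properties, some breakup of the grand union benefits one member of a two-player union and harms the other.

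With splitting in its original form we obtain three further results. The characterization of $ED^U$ holds within the monotone, the simple, the nonnegative superadditive and the nonnegative convex games. If the quotient game is replaced by the quotient* game of Gon\c{c}alves-Dosantos and Alonso-Meijide (2024), we find all the efficient solutions. Finally, if we only ask that the payoff of a union be determined by the partition and the quotient game, then the values for TU-games that can be extended are exactly those of an equal surplus form.

\section{Preliminaries}

\subsection{TU-games and values}

A TU-game $(N,v)$ consists of a nonempty finite set $N$ of positive integers, with $n=|N|$, and a function $v:2^N\to\mathbb{R}$ such that $v(\emptyset)=0$. We omit the braces of singletons. A value $f$ selects a vector $f(N,v)\in\mathbb{R}^N$ in each game. We write $Sh$ for the Shapley value (Shapley, 1953). The equal division value and the equal surplus division value (Driessen and Funaki, 1991) are
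\[
ED_i(N,v)=\frac{v(N)}{n},\qquad ESD_i(N,v)=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{n}.
\]

\subsection{Games with a priori unions}

A game with a priori unions $(N,v,P)$ adds a partition $P=\{P_1,\dots,P_m\}$ of $N$. We put $M=\{1,\dots,m\}$ and $p_k=|P_k|$. The partition into singletons is $P^n$, and $P_{-j}$ results from $P$ when $j$ leaves his union and stays alone. The quotient game $(M,v/P)$ is given by $(v/P)(R)=v(\cup_{k\in R}P_k)$.

A value $g$ for these games selects a vector $g(N,v,P)\in\mathbb{R}^N$. It is a \emph{coalitional $f$ value} if $g(N,v,P^n)=f(N,v)$ for every game. Unless otherwise stated, values are defined on all games. Two values of Alonso-Meijide et al.\ (2020) are central here. For $i\in P_k$,
\[
ED^U_i(N,v,P)=\frac{v(N)}{mp_k},\qquad
ESD3^U_i(N,v,P)=v(i)+\frac{v(N)-\sum_{j\in N}v(j)}{mp_k}.
\]
We recall three properties, each required for all $(N,v,P)$ and all $P_k\in P$.

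\bigskip\noindent\textbf{Efficiency (EFF).} $\sum_{i\in N}g_i(N,v,P)=v(N)$.

\bigskip\noindent\textbf{Quotient Game Property (QGP).} For every numbering of the unions,
\[
\sum_{i\in P_k}g_i(N,v,P)=g_k(M,v/P,P^m).
\]

\noindent\textbf{Balanced Contributions in the Unions (BCU).} For distinct $i,j\in P_k$,
\[
g_i(N,v,P)-g_i(N,v,P_{-j})=g_j(N,v,P)-g_j(N,v,P_{-i}).
\]

If a coalitional $f$ value satisfies QGP, then the case $P=P^n$ shows that $f$ is anonymous, that is, invariant under renaming the players.

Four more coalitional equal surplus division values serve as examples. All of them give $ESD_k(M,v/P)$ to the union $P_k$. The payoff difference between two partners $i,j$ is $0$ under $ESD1^U$ and $v(i)-v(j)$ under $ESD2^U$. The value $ESD4^U$ comes from Owen's two-step procedure, and $ESD5^U$ is the one that satisfies BCU (Gon\c{c}alves-Dosantos and Alonso-Meijide, 2024).

\subsection{The splitting property}

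The first property below is that of Casajus (2009). The second is the weakening that we propose.

\bigskip\noindent\textbf{Splitting (SP).} If $P'$ is finer than $P$ and $i,j$ are in the same union of $P'$, then
\[
g_i(N,v,P)-g_i(N,v,P')=g_j(N,v,P)-g_j(N,v,P').
\]

\noindent\textbf{Weak Splitting (WSP).} If $\{i,j\}$ is a union of $P$, then
\[
\big(g_i(N,v,\{N\})-g_i(N,v,P)\big)\big(g_j(N,v,\{N\})-g_j(N,v,P)\big)\geq 0.
\]

WSP concerns only breakups of the grand union and only unions with two members, and it does not compare the sizes of gains or losses. The replacement of an equality by a sign condition is in the spirit of Casajus (2018). The idea that partners should agree on how they rank two situations is close to the preference alignment of Pycia (2012).

The values $ESD1^U$ and $ESD2^U$ satisfy SP but not BCU. The next example shows that BCU does not imply even WSP.

\begin{example}\label{ex}
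Let $N=\{1,2,3,4\}$, $v(\{1,2,3\})=v(\{1,3,4\})=1$, $v(N)=2$, and $v(S)=0$ otherwise. This game is convex. Players $1$ and $2$ obtain the following payoffs.
\begin{center}
\begin{tabular}{c|ccc}
Partition & Owen & $ESD4^U$ & $ESD5^U$\\ \hline
$\{N\}$ & $(2/3,1/3)$ & $(1/2,1/2)$ & $(7/12,5/12)$\\
$\{\{1,2\},\{3,4\}\}$ & $(3/4,1/4)$ & $(3/4,1/4)$ & $(1/2,1/2)$
\end{tabular}
\end{center}
Under each of the three values, one partner gains from the breakup and the other loses.
\end{example}

\section{The equal division value and the splitting property}

We begin with the main result. All the theorems are proved in the Appendix.

\begin{theo}\label{main}
On the class of all TU-games with a priori unions, $ED^U$ is the unique value satisfying EFF, QGP, BCU and WSP.
\end{theo}

The four properties are independent. The value $2ED^U$ fails only EFF, $ESD3^U$ fails only QGP, $ESD1^U$ fails only BCU, and the Owen value fails only WSP.

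Since WSP is an inequality, one might expect small perturbations of $ED^U$ to satisfy it. What rules them out is a tie. If $2m$ players form $m$ unions, then $ED^U$ gives a member of a two-player union the same payoff as in the grand union, so the perturbation alone decides who gains and who loses. The proof exploits this tie within an induction on the number of coalitions with nonzero worth. Inductions of this kind go back to Young (1985) and, for equal division, to van den Brink (2007).

That proof uses arbitrarily large games that need not be monotone. With SP in place of WSP, a different argument works within the usual classes of games.

\begin{defin}
A class $\mathcal{C}$ of TU-games is \emph{rich} if it meets two conditions.
\begin{itemize}
\item[(i)] It contains the quotient games of its members.
\item[(ii)] If $(M,u)\in\mathcal{C}$ and $\{P_1,\dots,P_m\}$ is a partition of $N$, then $\mathcal{C}$ contains the game $(N,v)$ with $v(S)=u(\{k\in M:P_k\subseteq S\})$.
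\end{itemize}
\end{defin}

Condition (ii) allows a player to be replaced by a team whose members are all needed to do his job. The monotone games, the monotone simple games, the nonnegative superadditive games and the nonnegative convex games form rich classes.

\begin{theo}\label{rich}
Let $\mathcal{C}$ be a rich class. On the games $(N,v,P)$ with $(N,v)\in\mathcal{C}$, $ED^U$ is the unique value satisfying EFF, QGP, BCU and SP.
\end{theo}

We do not know whether WSP would suffice in Theorem \ref{rich}.

\section{Equal surplus values and the splitting property}

By Theorem \ref{main}, no coalitional equal surplus division value satisfies QGP, BCU and SP. In this section we keep EFF, BCU and SP, and we consider two alternatives to QGP.

\subsection{The quotient* game property}

In the quotient* game $(M,\bar v/P)$ of Gon\c{c}alves-Dosantos and Alonso-Meijide (2024), the worth of $M$ is $v(N)$ and the worth of any other $R\subseteq M$ is $\sum_{k\in R}\sum_{i\in P_k}v(i)$.

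\bigskip\noindent\textbf{Quotient* Game Property (Q*GP).} For all $(N,v,P)$, every numbering of the unions and all $k\in M$,
\[
\sum_{i\in P_k}g_i(N,v,P)=g_k(M,\bar v/P,P^m).
\]

Those authors characterize $ESD3^U$ by Q*GP and BCU among the coalitional equal surplus division values. The next theorem does not prescribe the payoffs in the games without unions. A function $\varphi:\mathbb{R}\to\mathbb{R}$ is additive if $\varphi(s+t)=\varphi(s)+\varphi(t)$ for all $s,t$.

\begin{theo}\label{star}
A value $g$ satisfies EFF, Q*GP, BCU and SP if and only if there are additive functions $\varphi_{\sigma,c}$, one for each $(\sigma,c)\in\mathbb{R}^2$, such that
\begin{equation}\label{eqstar}
g_i(N,v,P)=\varphi_{\sigma,c}(v(i))+\frac{c-\varphi_{\sigma,c}(\sigma)}{mp_k}
\end{equation}
for all $(N,v,P)$ and $i\in P_k$, where $\sigma=\sum_{j\in N}v(j)$ and $c=v(N)$.
\end{theo}

\begin{remark}
If $g$ is also continuous on two-player games, then each $\varphi_{\sigma,c}$ is continuous and hence linear. In that case
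\[
g=\lambda(\sigma,c)\,ESD3^U+(1-\lambda(\sigma,c))\,ED^U
\]
for some function $\lambda$. Without unions, rules of this form are known from Moulin (1987) and Ju et al.\ (2007), where they follow from immunity to reallocations.

Suppose instead that $g_i(N,v,P^n)\geq v(i)$ in all two-player games with $c\geq\sigma$. For such $(\sigma,c)$, the additive function $t\mapsto\varphi_{\sigma,c}(t)-t$ is bounded below on $\mathbb{R}$, so it vanishes. Therefore $g=ESD3^U$ on all games with $v(N)\geq\sum_{j\in N}v(j)$.
\end{remark}

\subsection{A weak quotient game property}

The next property retains the original quotient game, but it allows the payoff of a union to depend on the sizes and the members of the unions. It involves a single player set and carries no anonymity.

\bigskip\noindent\textbf{Weak Quotient Game Property (WQGP).} If $v/P=w/P$, then, for all $P_k\in P$,
\[
\sum_{i\in P_k}g_i(N,v,P)=\sum_{i\in P_k}g_i(N,w,P).
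\]

\begin{defin}
A value $f$ for the TU-games on $N$ is an \emph{equal surplus value} if there are functions $b_i:\mathbb{R}^3\to\mathbb{R}$, $i\in N$, such that
\[
f_i(N,v)=\beta_i+\frac{v(N)-\sum_{j\in N}\beta_j}{n},\qquad\text{where }\beta_i=b_i\big(v(i),v(N\setminus i),v(N)\big).
\]
\end{defin}

The choices $\beta_i=0$, $\beta_i=v(i)$ and $\beta_i=v(N)-v(N\setminus i)$ give $ED$, $ESD$ and the egalitarian nonseparable contribution value. Their convex combinations are studied in van den Brink and Funaki (2009).

\begin{theo}\label{weak}
Fix $N$ with $n\geq3$, and let $f$ be a value for the TU-games on $N$. There is a coalitional $f$ value on $N$ satisfying EFF, WQGP, BCU and SP if and only if $f$ is an equal surplus value.
\end{theo}

Thus weakening QGP makes room for $ESD$, but not for the Shapley value when $n\geq4$. Table \ref{tab} collects the properties of the named values, all of which are efficient.

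\begin{table}[h!]
\begin{center}
\begin{tabular}{c|cccccc}
 & QGP & Q*GP & WQGP & BCU & SP & WSP\\ \hline
$ED^U$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
$ESD1^U$, $ESD2^U$ & $\checkmark$ & $-$ & $\checkmark$ & $-$ & $\checkmark$ & $\checkmark$\\
$ESD3^U$ & $-$ & $\checkmark$ & $-$ & $\checkmark$ & $\checkmark$ & $\checkmark$\\
$ESD4^U$ & $\checkmark$ & $-$ & $\checkmark$ & $-$ & $-$ & $-$\\
$ESD5^U$, Owen & $\checkmark$ & $-$ & $\checkmark$ & $\checkmark$ & $-$ & $-$
\end{tabular}
\end{center}
\caption{Quotient game, balanced contributions and splitting properties}
\label{tab}
\end{table}

\section*{Appendix}

Throughout, $f(N,v)=g(N,v,P^n)$ and $c=v(N)$. We write $g(P)$, and $f(v)$ or just $f$, when the other arguments are clear. For $S\in P$, $f_S(v/P)$ is the payoff of the player who represents $S$ in the quotient game. For a nonempty $S\subseteq N$, let $P^S$ be the partition formed by $S$ and singletons, and put
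\[
W(S)=\sum_{i\in S}g_i(P^S),\qquad W(\emptyset)=0.
\]
Under QGP, $W(S)=f_S(v/P^S)$.

We use the following result of Myerson (1980). Suppose that vectors $z(S)\in\mathbb{R}^S$, $\emptyset\neq S\subseteq N$, satisfy $\sum_{i\in S}z_i(S)=W(S)$ and $z_i(S)-z_i(S\setminus j)=z_j(S)-z_j(S\setminus i)$ for all distinct $i,j\in S$. Then $z(N)=Sh(N,W)$.

\begin{lemma}\label{l1}
Let $g$ satisfy BCU, and let $i\neq j$.
\begin{itemize}
\item[(a)] If $\{i,j\}\in P$, then $g_i(P)-g_j(P)=g_i(P_{-j})-g_j(P_{-j})$.
\item[(b)] $\displaystyle g_i(\{N\})-g_j(\{N\})=\frac1{n-1}\sum_{T\subseteq N\setminus\{i,j\}}\frac{W(T\cup i)-W(T\cup j)}{\binom{n-2}{|T|}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is BCU, since $P_{-i}=P_{-j}$. For (b), note that $(P^S)_{-j}=P^{S\setminus j}$ when $j\in S$ and $|S|\geq2$. By BCU, the vectors $(g_i(P^S))_{i\in S}$ satisfy Myerson's conditions, so $g(\{N\})=Sh(N,W)$. Subtracting the Shapley formulas for $i$ and $j$ gives (b).
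\end{proof}

\bigskip

Proof of Theorem \ref{main}.

\bigskip

\begin{proof}
$ED^U$ is efficient, and it satisfies WSP because partners always receive equal payoffs. Theorem 3.2 of Gon\c{c}alves-Dosantos and Alonso-Meijide (2024) states that $ED^U$ satisfies QGP and BCU and that no other coalitional equal division value does. It is therefore enough to prove that the four properties imply $f=ED$. Recall that $f$ is efficient and anonymous, and let $e=f-ED$.

The \emph{rank} of a game is the number of its proper coalitions with nonzero worth. We prove that $e=0$ by induction on the rank, for all player sets simultaneously. For rank $0$ this follows from anonymity and efficiency. Take a game $u$ of rank $r\geq1$, and assume that $e=0$ on all games of smaller rank.

Two players of $u$ have the same \emph{type} if they belong to the same proper coalitions of nonzero worth. There are $q\geq2$ types. For a vector $a=(a_1,\dots,a_q)$ of positive integers, let $v_a$ be the following game with $a_l$ players of type $l$ and $n=\sum_la_l$ players in all. A coalition formed by complete types has the worth of the corresponding coalition of $u$, and every other coalition has worth $0$. The game $u$ is one of the games $v_a$.

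Call a set of players \emph{mixed} if it contains two different types. For a partition $P$ of the players of $v_a$, there are two possibilities.
\begin{itemize}
\item Some union is mixed. Then some proper coalition of nonzero worth cuts that union, so $v_a/P$ has rank less than $r$ and $e(v_a/P)=0$.
\item No union is mixed. Then $v_a/P$ is a copy of $v_{a'}$, where $a'_l$ is the number of unions of type $l$.
\end{itemize}

For a player $i$ of type $l$, put $e_l(a)=e_i(v_a)$ and $x_l(a)=g_i(N,v_a,\{N\})-c/n$. These numbers do not depend on the choice of $i$, by anonymity and Lemma \ref{l1}(b). By EFF,
\begin{equation}\label{sum}
\sum_la_le_l(a)=\sum_la_lx_l(a)=0.
\end{equation}
We have $W(S)=c/(n-|S|+1)+e_S(v_a/P^S)$, and the last term vanishes if $S$ is mixed. Let $1_l$ be the $l$-th unit vector. For $k\neq l$, Lemma \ref{l1}(b) gives
\begin{equation}\label{xy}
(n-1)\big(x_k(a)-x_l(a)\big)=y_k(a)-y_l(a),
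\end{equation}
where
\[
y_l(a)=\sum_{t=0}^{a_l-1}\frac{\binom{a_l-1}{t}}{\binom{n-2}{t}}\,e_l(a-t1_l).
\]

Now suppose that $n=2m$, that $P$ has $m$ unions, and that $\{i,j\}\in P$, where $i$ and $j$ have types $k\neq l$. Put
\[
\delta=e_i(v_a/P_{-j})-e_j(v_a/P_{-j}).
\]
The union $\{i,j\}$ is mixed, so QGP gives $g_i(P)+g_j(P)=c/m$. Lemma \ref{l1}(a) and QGP give $g_i(P)-g_j(P)=\delta$. Hence $g_i(P)=c/n+\delta/2$ and $g_j(P)=c/n-\delta/2$, and WSP becomes
\begin{equation}\label{tie}
\big(2x_k(a)-\delta\big)\big(2x_l(a)+\delta\big)\geq0.
\end{equation}

Call $a$ \emph{regular} if the removal of any two players of different types leaves a mixed set. A regular vector has $n\geq4$, and it stays regular when its coordinates increase. The vector $a$ fails to be regular exactly when $q=2$ and some coordinate is $1$, or $q=3$ and at least two coordinates are $1$.

\medskip
\textbf{Step 1.} \emph{If $a$ is regular and $n$ is even, then $x(a)=0$.}

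First let $a$ be any vector with $n$ even. Let $i,j$ have types $k\neq l$, and suppose that $N\setminus\{i,j\}$ is mixed. Divide $N\setminus\{i,j\}$ into pairs, at least one of them mixed, and add the union $\{i,j\}$ to obtain $P$. Then $P_{-j}$ has a mixed union, so $\delta=0$ and (\ref{tie}) yields
\begin{equation}\label{sign}
x_k(a)\,x_l(a)\geq0.
\end{equation}
If $a$ is regular, this holds for all $k\neq l$, and (\ref{sum}) forces $x(a)=0$.

\medskip
\textbf{Step 2.} \emph{If $a$ is regular, then $e(a)=0$.}

Take players $i,j$ of $v_a$ with types $k\neq l$, and a third player $h$. Replace $h$ by a set $H$ of $n-1$ players of his type. The resulting vector $a'$ is regular and has $2(n-1)$ players, so $x(a')=0$. Let $P$ consist of $\{i,j\}$, $H$ and the remaining $n-3$ singletons. It has $n-1$ unions, and $v_{a'}/P_{-j}$ is a copy of $v_a$. Thus (\ref{tie}), applied to $a'$, gives $-(e_k(a)-e_l(a))^2\geq0$. All the $e_l(a)$ are therefore equal, and they vanish by (\ref{sum}).

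This settles the case $q\geq4$.

\medskip
\textbf{Step 3.} \emph{If $q=3$, then $e(a)=0$ for all $a$.}

Let $b\geq2$ and $a=(1,b+1,b)$. By Step 1 and (\ref{xy}), $y_1(a)=y_2(a)$. By Step 2, $y_1(a)=0$ and $y_2(a)$ is a positive multiple of $e_2(1,1,b)$. Hence $e_2(1,1,b)=0$. The vector $(b+1,1,b)$ gives $e_1(1,1,b)=0$ in the same way, so $e(1,1,b)=0$ by (\ref{sum}).

Next let $a=(1,1,2)$. We now have $y_1(a)=y_2(a)=0$ and $y_3(a)=e_3(1,1,1)/2$. By (\ref{sum}) and (\ref{xy}), $x_1(a)=x_2(a)=-x_3(a)$. Inequality (\ref{sign}) applies to the types $1$ and $3$, so $x(a)=0$, and (\ref{xy}) gives $e_3(1,1,1)=0$. Permuting the roles of the types completes this step.

\medskip
\textbf{Step 4.} \emph{If $q=2$, then $e(a)=0$ for all $a$.}

Put $\varepsilon_b=e_1(1,b)$, so that $e_2(1,b)=-\varepsilon_b/b$. Let $b,b'\geq2$ have the same parity. Steps 1 and 2 and equation (\ref{xy}), applied to $a=(b',b)$, give
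\[
\frac{e_1(1,b)}{\binom{b+b'-2}{b'-1}}=\frac{e_2(b',1)}{\binom{b+b'-2}{b-1}}.
\]
The denominators are equal, so $\varepsilon_b=e_2(b',1)$. Keeping $b'$ fixed, we obtain
\begin{equation}\label{per}
\varepsilon_{b+2}=\varepsilon_b\qquad\text{for all }b\geq2.
\end{equation}
In particular, the sequence $(\varepsilon_b)$ is bounded.

Now let $n=2m\geq4$, $a=(1,n-1)$ and $\Delta_n=x_1(a)-x_2(a)$. By (\ref{xy}),
\begin{equation}\label{harm}
\Delta_n=\frac1{n-1}\Big(\varepsilon_{n-1}+\sum_{b=1}^{n-1}\frac{\varepsilon_b}{b}\Big).
\end{equation}
Hence $\Delta_n=O(\log n/n)$, which tends to $0$. By (\ref{sum}), $x_1(a)=(n-1)\Delta_n/n$ and $x_2(a)=-\Delta_n/n$.

Divide the players into $m$ pairs, and let $\{i,j\}$ be the pair in which $i$ has type $1$. Then $v_a/P_{-j}$ is a copy of $v_{(1,m)}$, so $\delta=(1+1/m)\varepsilon_m$. Inequality (\ref{tie}) says that
\begin{equation}\label{between}
\Big(1+\frac1m\Big)\varepsilon_m\quad\text{lies between}\quad\frac{2}{n}\Delta_n\quad\text{and}\quad\frac{2(n-1)}{n}\Delta_n,
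\end{equation}
endpoints included. Thus $\varepsilon_m\to0$, and (\ref{per}) gives $\varepsilon_b=0$ for all $b\geq2$. Then (\ref{between}) forces $\Delta_n=0$, and (\ref{harm}) gives $\varepsilon_1=0$. So $e(1,b)=0$ for all $b\geq1$. Exchanging the roles of the types gives $e(b,1)=0$.

\medskip
In all cases $e(u)=0$, which completes the induction.
\end{proof}

\bigskip

The remaining proofs rest on two more lemmas.

\begin{lemma}\label{l2}
Let $g$ satisfy BCU and SP, and fix $(N,v)$.
\begin{itemize}
\item[(a)] If $i,j$ are in the same union of $P$, then $g_i(P)-g_j(P)=f_i-f_j$.
\item[(b)] The number $G(S)=W(S)-\sum_{i\in S}f_i$ depends only on $|S|$.
\end{itemize}
\end{lemma}

\begin{proof}
By SP, the difference $g_i-g_j$ is the same at $P$, at $\{N\}$ and at $P^{\{i,j\}}$. At the last partition it equals $f_i-f_j$, by Lemma \ref{l1}(a). This proves (a).

It follows that $g_i(P^S)=f_i+G(S)/|S|$ for $i\in S$. For $i\neq j$ and $T\subseteq N\setminus\{i,j\}$, part (a) and BCU at $P^{T\cup\{i,j\}}$ give
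\[
f_i-f_j=g_i(P^{T\cup i})-g_j(P^{T\cup j}).
\]
Hence $G(T\cup i)=G(T\cup j)$. Any two coalitions of equal size are linked by such exchanges, which proves (b).
\end{proof}

\begin{lemma}\label{l3}
Let $g$ satisfy EFF, QGP, BCU and SP on a class of games that contains the quotient games of its members. For a game $(N,v)$ of the class and a nonempty $S\neq N$, put $V(S)=f_S(v/\{S,N\setminus S\})$.
\begin{itemize}
\item[(a)] If $n\geq2$, then $f_i=V(i)+\big(c-\sum_{l\in N}V(l)\big)/n$.
\item[(b)] If $i,j,h$ are distinct, then $V(\{i,h\})-V(\{j,h\})=V(i)-V(j)$.
\end{itemize}
\end{lemma}

\begin{proof}
By EFF, (a) amounts to $f_i-f_j=V(i)-V(j)$ for $i\neq j$. This is immediate if $n=2$. If $n\geq3$, let $R=N\setminus\{i,j\}$ and $u=v/\{\{i\},\{j\},R\}$. Lemmas \ref{l2}(a) and \ref{l1}(a) at the partition $\{\{i,j\},R\}$, together with QGP, give
\[
f_i(v)-f_j(v)=f_i(u)-f_j(u).
\]
By Lemma \ref{l2}(b) for the three-player game $u$, the right side is $V(R\cup i)-V(R\cup j)$. By EFF, this equals $(c-V(j))-(c-V(i))$, which proves (a).

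Applying (a) to $v/P^{\{i,h\}}$ and to $v/P^{\{j,h\}}$ and subtracting, we get
\[
W(\{i,h\})-W(\{j,h\})=\frac{n-2}{n-1}\big(V(\{i,h\})-V(\{j,h\})\big)+\frac{V(i)-V(j)}{n-1}.
\]
By Lemma \ref{l2}(b), the left side is $f_i-f_j=V(i)-V(j)$. This proves (b).
\end{proof}

\bigskip

Proof of Theorem \ref{rich}.

\bigskip

\begin{proof}
$ED^U$ satisfies the four properties. Let $g$ be any value that does, and take a game $(\{1,2\},u)\in\mathcal{C}$. Let $v\in\mathcal{C}$ be the six-player game obtained from $u$ by condition (ii), with $P_1=\{1,2,3\}$ and $P_2=\{4,5,6\}$.

Apply Lemma \ref{l3}(b) to the quotients of $v$ by $\{\{1\},\{4\},\{2,5\},\{3,6\}\}$ and by $\{\{1\},\{4\},\{2,3\},\{5,6\}\}$. In terms of the function $V$ of $v$, this gives
\[
V(\{1,2,5\})-V(\{2,4,5\})=V(1)-V(4)=V(\{1,2,3\})-V(\{2,3,4\}).
\]
The coalitions $\{1,2,5\}$, $\{2,4,5\}$, $\{2,3,4\}$ and their complements all have worth $0$. By anonymity and EFF, $V$ equals $c/2$ on them. Hence $f_1(u)=V(\{1,2,3\})=c/2$.

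So $f=ED$ on the two-player games of $\mathcal{C}$, and by Lemma \ref{l3}(a) and EFF on all of $\mathcal{C}$. By QGP each union receives $v(N)/m$, and by Lemma \ref{l2}(a) it divides this amount equally.
\end{proof}

\bigskip

Proof of Theorem \ref{star}.

\bigskip

\begin{proof}
Let $g$ be given by (\ref{eqstar}), and write $\varphi=\varphi_{\sigma,c}$. The union $P_k$ receives
\begin{equation}\label{tot}
\varphi\Big(\sum_{i\in P_k}v(i)\Big)+\frac{c-\varphi(\sigma)}{m},
\end{equation}
which gives EFF. If $m\geq2$, the quotient* game has the same $\sigma$ and $c$ as $v$, so Q*GP holds. If $m=1$, both sides of Q*GP equal $c$. The last term of (\ref{eqstar}) depends on the player and the partition only through $m$ and $p_k$, which gives BCU and SP.

Conversely, let $g$ satisfy the four properties, and fix $(\sigma,c)$. Consider the games with $n\geq2$, $\sum_{j\in N}v(j)=\sigma$, $v(N)=c$ and $v(S)=\sum_{i\in S}v(i)$ for $S\neq N$, together with the one-player games of worth $c$. This class contains the quotient games of its members, and on it the quotient and quotient* games coincide. Hence Lemma \ref{l3} applies, with
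\[
V(S)=F\Big(\sum_{i\in S}v(i)\Big),
\]
where $F(t)$ is the payoff under $f$ of player $1$ in the two-player game with worths $t$, $\sigma-t$ and $c$.

Take four players with individual worths $t$, $0$, $s$ and $\sigma-s-t$. Lemma \ref{l3}(b) gives $F(t+s)-F(s)=F(t)-F(0)$, so $\varphi=F-F(0)$ is additive. By Lemma \ref{l3}(a), the games of the class with $n\geq2$ satisfy
\[
f_i=\varphi(v(i))+\frac{c-\varphi(\sigma)}{n}.
\]
By Q*GP at $P^n$, this formula extends to every game with $n\geq2$ and the given $\sigma$ and $c$. Then Q*GP and EFF show that $P_k$ receives (\ref{tot}), and Lemma \ref{l2}(a) shows that the payoffs of two partners $i,j$ differ by $\varphi(v(i))-\varphi(v(j))$. These two facts give (\ref{eqstar}). For $n=1$, (\ref{eqstar}) is just EFF.
\end{proof}

\bigskip

Proof of Theorem \ref{weak}.

\bigskip

\begin{proof}
Let $f$ be an equal surplus value. Given $P$, let $Z$ be the set of players who are alone in their unions, $z=|Z|$, and $B=\sum_{j\in Z}\beta_j$. For $i\in P_k$, define
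\[
g_i(N,v,P)=
\begin{cases}
\displaystyle\beta_i+\frac1{p_k}\Big(\frac cm-B-\sum_{j\in P_k}\beta_j\Big)&\text{if }p_k\geq2,\\[3ex]
\displaystyle\beta_i+\frac cm+\frac{(m-z-1)B}{z}&\text{if }p_k=1.
\end{cases}
\]
At $P^n$ this equals $f_i$. Each of the $m-z$ unions with several members receives $c/m-B$, and the players of $Z$ together receive $zc/m+(m-z)B$. So EFF holds. For $j\in Z$, the number $\beta_j$ is determined by $v/P$, which gives WQGP. The payoffs of two partners $i,j$ always differ by $\beta_i-\beta_j$, which gives SP.

For BCU we need $g_i(P_{-j})-g_j(P_{-i})=\beta_i-\beta_j$ for $i,j\in P_k$. If $p_k=2$, the two partitions coincide and both players are alone, so the equality holds. If $p_k\geq3$, it holds because the departure of either player leaves $B+\sum_{l\in P_k}\beta_l$ unchanged.

Conversely, let $g$ be a coalitional $f$ value with the four properties. Suppose that $v$ and $w$ differ only at a nonempty coalition $T\neq N$, and put $d_i=f_i(v)-f_i(w)$. If $S$ meets both $T$ and $N\setminus T$, then $v/P^S=w/P^S$, so by WQGP the two games have the same $W(S)$. By Lemma \ref{l2}(b), among these coalitions the sum $\sum_{i\in S}d_i$ depends only on $|S|$.

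The case $|S|=2$ shows that $d$ takes a constant value $\alpha$ on $T$ and a constant value $\alpha'$ on $N\setminus T$. If $2\leq|T|\leq n-2$, the case $|S|=3$ gives $2\alpha+\alpha'=\alpha+2\alpha'$, so $\alpha=\alpha'$. Consequently, $d_i=d_j$ unless $T$ is one of $\{i\}$, $\{j\}$, $N\setminus i$, $N\setminus j$. Changing one worth at a time, we conclude that $f_i-f_j$ depends only on the worths of these four coalitions and on $c$.

Fix $v$. For $I\subseteq N$, let $v^I$ agree with $v$ on $N$ and on the coalitions $\{i\}$ and $N\setminus i$ with $i\in I$, and let it be zero elsewhere. These coalitions are distinct because $n\geq3$. By the preceding paragraph,
\[
\gamma_i=(f_i-f_h)(v^{\{i\}})-(f_i-f_h)(v^{\emptyset})
\]
does not depend on the choice of $h\neq i$. Put $\beta_i=f_i(v^\emptyset)+\gamma_i$, which is a function of $v(i)$, $v(N\setminus i)$ and $c$. For distinct $i,j,h$,
\begin{align*}
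(f_i-f_j)(v)&=(f_i-f_j)(v^{\{i,j\}})\\
&=(f_i-f_h)(v^{\{i\}})-(f_j-f_h)(v^{\{j\}})=\beta_i-\beta_j.
\end{align*}
By EFF, $f$ is an equal surplus value.
\end{proof}

\section*{References}

\noindent Abe T (2026). How outside options are incorporated into payoff distributions. arXiv:2609.00799.\newline
\noindent Alonso-Meijide JM, Costa J, Garc\'{\i}a-Jurado I, Gon\c{c}alves-Dosantos JC (2020). On egalitarian values for cooperative games with a priori unions. TOP 28, 672-688.\newline
\noindent Casajus A (2009). Outside options, component efficiency, and stability. Games and Economic Behavior 65, 49-61.\newline
\noindent Casajus A (2018). Sign symmetry vs symmetry: Young's characterization of the Shapley value revisited. Economics Letters 169, 59-62.\newline
\noindent Driessen TSH, Funaki Y (1991). Coincidence of and collinearity between game theoretic solutions. OR Spectrum 13, 15-30.\newline
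\noindent Gon\c{c}alves-Dosantos JC, Alonso-Meijide JM (2024). New results on egalitarian values for games with a priori unions. arXiv:2401.17338.\newline
\noindent Ju BG, Miyagawa E, Sakai T (2007). Non-manipulable division rules in claim problems and generalizations. Journal of Economic Theory 132, 1-26.\newline
\noindent Moulin H (1987). Equal or proportional division of a surplus, and other methods. International Journal of Game Theory 16, 161-186.\newline
\noindent Myerson RB (1980). Conference structures and fair allocation rules. International Journal of Game Theory 9, 169-182.\newline
\noindent Owen G (1977). Values of games with a priori unions. In: Mathematical Economics and Game Theory (R Henn, O Moeschlin, eds.), Springer, 76-88.\newline
\noindent Pycia M (2012). Stability and preference alignment in matching and coalition formation. Econometrica 80, 323-362.\newline
\noindent Shapley LS (1953). A value for n-person games. In: Contributions to the Theory of Games II (HW Kuhn, AW Tucker, eds.), Princeton University Press, 307-317.\newline
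\noindent van den Brink R (2007). Null or nullifying players: the difference between the Shapley value and equal division solutions. Journal of Economic Theory 136, 767-775.\newline
\noindent van den Brink R, Funaki Y (2009). Axiomatizations of a class of equal surplus sharing solutions for TU-games. Theory and Decision 67, 303-340.\newline
\noindent V\'azquez-Brage M, Garc\'{\i}a-Jurado I, Carreras F (1996). The Owen value applied to games with graph-restricted communication. Games and Economic Behavior 12, 42-53.\newline
\noindent V\'azquez-Brage M, van den Nouweland A, Garc\'{\i}a-Jurado I (1997). Owen's coalitional value and aircraft landing fees. Mathematical Social Sciences 34, 273-286.\newline
\noindent Young HP (1985). Monotonic solutions of cooperative games. International Journal of Game Theory 14, 65-72.

\end{document}
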